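# Lower and Upper Bounds on Link-State Information for Restorable Flows on Precomputed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer, Meyerson, Saniee, Shepherd and Srinivasan gave an approximation scheme for multicommodity flow with shared back-up capacity on precomputed disjoint paths, and asked for a distributed version that uses little link-state information. We study how little is possible when sources learn about each other's traffic only through broadcasts. We consider single-link failures, at most three paths per commodity, and $m$ links with capacities in $[1,\rho]$, where $\rho\le m$. Feasible demands must be routed without exceeding any capacity by more than a factor $1+\epsilon$.

For $\epsilon\le 1/16$ and $\rho/\epsilon^2\le m^{1-\delta}$, with $\delta>0$ fixed, the worst-case number of broadcast bits per link is $\Theta(\rho\,\epsilon^{-2}\log m)$. For $1\le\epsilon\le c\min\{\rho,m/\log m\}$, with $c$ an absolute constant, it is $\Theta((\rho/\epsilon)\log(1+m/\rho))$. The lower bounds are unconditional and allow a randomized broadcaster that knows every demand. Such a broadcaster attains them, and so does a protocol in which links only report their own overloads, provided $\max\{\rho,\rho/\epsilon^2\}\le m^{1-\delta}$.

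Keywords – **Restorable flows, shared protection, link-state routing, coordination complexity, lower bounds.**

## 1 Introduction

Two connections can share back-up capacity on a link if their primary paths do not fail together. The room left on a link therefore depends on which failure occurs. In a network with $m$ links, each link has about $m$ different loads, whereas a link-state protocol normally advertises only a few numbers per link.

Fleischer, Meyerson, Saniee, Shepherd and Srinivasan [9] formulated routing with shared back-up capacity as a *restorable flow* problem, in which each commodity is confined to a precomputed list of disjoint paths. Their approximation scheme keeps one price for every pair of a link and a failure. They leave open whether it can be adapted to a distributed setting with minimal link-state information.

Experiments have given reason for optimism. Kodialam and Lakshman [11] found that a constant amount of aggregate information per link already yields effective sharing, and later work developed this approach [3, 13, 14]. These papers study particular summaries of the link state. We ask what the best possible summary can do.

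Our measure is the *coordination complexity* of Cummings, Ligett, Radhakrishnan, Roth and Wu [8]: the number of bits that must be broadcast before parties with private inputs can each choose their part of a good solution. Their upper bound for separable convex programs publishes one rounded price per coupling constraint, which here means $m$ prices per link. Their lower bound concerns matchings, and amounts to a constant number of bits per good. We know of no earlier superconstant lower bound per link for restorable flows.

The answer turns out to depend on the ratio $\rho$ between the largest and smallest capacities. All our results concern single-link failures. With at most three paths per commodity, and an allowed overload factor of $1+\epsilon$, they are as follows.

- For $\rho\le m$ and $\epsilon\le\max\{1/16,\ c\min\{\rho,m/\log m\}\}$, we determine the number of bits per link up to a constant factor (Theorem 2).
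- With unrestricted capacities, every constant overload factor needs $\Omega(m)$ bits per link. Thus the table of prices in [9] cannot be compressed below a constant number of bits per entry. With $O(\log m)$ bits per link, the worst-case overload is $\Omega(m/\log m)$.
- With bounded $\rho$ and $\epsilon\le1$, only $O(\epsilon^{-2}\log m)$ bits per link are needed, however long the paths and however many the commodities.

The linear dependence on $\rho$ arises from sharing together with a choice of back-up path. It drops to at most logarithmic if each commodity has only two paths, or if back-up capacity is dedicated.

Section 2 gives the model and the main theorem. Section 3 describes the protocol and its origins. Section 4 proves the lower bound for small $\epsilon$, which is the simpler case and introduces our network. Section 5 treats large $\epsilon$. Section 6 covers expected cost, two paths, dedicated protection and online arrivals. Section 7 lists open questions.

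## 2 The Model

We are given an undirected network with link set $E$, where $|E|\le m$, and capacities $u(e)\in[1,\rho]$. Each commodity $k$ has a source, a sink, and a list $\Lambda_k$ of at least two link-disjoint paths between them. Different commodities may have the same endpoints and different lists. All of this is public. The demand $d_k\ge0$ is known to the source of $k$ but not to the other sources.

The states are $Q=\{q_0\}\cup E$. Nothing fails in state $q_0$, and link $q$ fails in state $q\in E$. As in [9], a *routing* consists of nonnegative primary flows $f(P)$ and back-up flows $g^{P'}(P)$, for distinct $P,P'\in\Lambda_k$. In state $q$, the path $P\in\Lambda_k$ carries

- nothing, if $q\in P$;
- $f(P)+g^{P'}(P)$, if $q$ lies on another path $P'\in\Lambda_k$;
- $f(P)$, otherwise.

In every state the paths of $\Lambda_k$ must carry at least $d_k$ in total. Let $\mathrm{load}(e,q)$ be the total flow on $e$ in state $q$. The *congestion* is $\max_{e,q}\mathrm{load}(e,q)/u(e)$. The demands are *feasible* if some routing has congestion at most 1. Scaling down a routing of congestion $1+\epsilon$ gives a concurrent restorable flow of value $1/(1+\epsilon)$ in the sense of [9].

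In a *protocol*, all sources hear one bit string $Z$, which represents all the advertisements made during the computation. Each source then routes its commodities as a function of its own demands, of $Z$, and of shared random bits. The string $Z$ may depend arbitrarily on all the demands and random bits. This covers any number of rounds of tentative routing and advertising. Private messages to sources are also covered, if their bits are counted in $Z$. Reservations sent by a source along its own paths are not counted.

A protocol is *$\epsilon$-correct* if, for all feasible demands, it produces a routing of congestion at most $1+\epsilon$ with probability at least $1/2$. Its *volume* is the maximum length of $Z$. We define $b(m,\rho,\epsilon)$ as the least number such that every network as above, with at most three paths per commodity, has an $\epsilon$-correct protocol of volume at most $m\cdot b(m,\rho,\epsilon)$.

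### 2.1 An equivalent problem

Let $\Pi_k$ be the set of ordered pairs of distinct paths in $\Lambda_k$. Flow assigned to the pair $p=(P,P')$ uses $P$, and moves to $P'$ when $P$ fails. A *pair routing* is a vector $x\ge\mathbf 0$ with $\sum_{p\in\Pi_k}x_p=d_k$ for every $k$.

**Lemma 1** *For every routing there is a pair routing that puts no more flow on any path in any state.*

*Proof:* Fix $k$, and scale the primary flows down to values $f'(P)$ with sum $d_k$. For each $P'$, the numbers $f(P)+g^{P'}(P)-f'(P)$, for $P\ne P'$, are nonnegative. Their sum is at least $d_k-(d_k-f'(P'))=f'(P')$. Choose values $x_{(P',P)}\ge 0$ bounded by these numbers and with sum $f'(P')$. ■

Given link costs $c(e)\ge0$ and a probability distribution on $Q$, the objective of [9] is the expectation of $\sum_e c(e)\,\mathrm{load}(e,q)$. Passing to a pair routing does not increase it.

### 2.2 Notation and the main theorem

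We write $\alpha=1+\epsilon$, and $\log$ has base 2. For $0<a\le a'$ let

$$L(a,a')=L(a',a)=a\log(1+a'/a).$$

This function is increasing in each argument and satisfies $L(ta,ta')=tL(a,a')$. Hence changing its arguments by constant factors changes its value by at most a constant factor. For integers, $L(a,a')\le\log\binom{a+a'}{a}\le 3L(a,a')$. Put

$$\Phi(m,\rho,\epsilon)=\begin{cases}L(m,\rho/\epsilon^2)&\text{if }\epsilon\le1,\\ L(m,\rho)/\epsilon&\text{if }\epsilon\ge 1.\end{cases}$$

**Theorem 2** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$, all $\rho\ge1$, and all $0<\epsilon\le\max\{1/16,\ c\min\{\rho,m/\log m\}\}$.*

*(i) If $\rho\le m$, then $b(m,\rho,\epsilon)=\Theta(\Phi(m,\rho,\epsilon))$.*

*(ii) If $\rho>m$, then $b(m,\rho,\epsilon)$ is $\Omega(\Phi(m,m,\epsilon))$ and $O(\Phi(m,m,\epsilon)\log\log\rho)$.*

*The implied constants are absolute.*

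## 3 Announcing Violated Constraints

The scheme of [9] keeps multiplicative weights on the constraints. We keep them on the sources' options, and update them whenever a violated constraint is announced. This kind of update goes back to Littlestone [12] and Clarkson [7]; Bhattacharya, Kiss and Saranurak [5] develop it for packing and covering. Giving each option its own step size follows [6]. Broadcasting the transcript of a convergent process is a technique of [8]. What we need from these methods is a sharp count of the announcements.

Consider a system with nonnegative coefficients,

$$\sum_p a_{ip}x_p\le1\ \text{ for each row } i,\qquad \sum_{p\in\Pi_k}x_p=d_k\ \text{ for each block } k,\qquad x\ge\mathbf 0. \tag{1}$$

We ignore blocks with $d_k=0$. For $p\in\Pi_k$ let $\bar a_{ip}=a_{ip}-\min_{p'\in\Pi_k}a_{ip'}$. Fix public *scales* $w_p>0$ such that $w_p\bar a_{ip}\le1$ for all $i$ and $p$.

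For restorable flows, the rows are the at most $m^2$ pairs $(e,q)$ with $q\ne e$. The coefficient of $p$ is $1/u(e)$ if $p$ uses $e$ in state $q$, and zero otherwise.

### 3.1 The scheme

Let $\gamma=\max\{1,\lfloor\alpha/2\rfloor\}$ and $\eta=\ln(\alpha/\gamma)$. Partition the rows into groups of size at most $\gamma$. For restorable flows, we split the rows of each link into at most $\lceil m/\gamma\rceil$ groups. For a group $I$ put $a_p(I)=\max_{i\in I}\bar a_{ip}$.

When each group $I$ has been announced $n_I$ times, the source of block $k$ uses

$$x_p=x_p^0\exp\Big(w_p\Big(\nu_k-\eta\sum_I n_I\,a_p(I)\Big)\Big),\qquad x^0_p=\frac{d_kw_p}{\sum_{p'\in\Pi_k}w_{p'}}. \tag{2}$$

Here $\nu_k$ is the unique number that makes the block sum to $d_k$. The scheme is shown in Figure 1.

```
Announce

  Every source routes according to x^0.
  while some row has value greater than 1 + ε
      Broadcast the name of the group containing one such row.
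      Every source recomputes its flows by (2).
  end while
```

Figure 1: The announcement protocol.

If each reservation names both paths of its pair, then a link can evaluate its own rows. The links can therefore make the announcements themselves, one at a time, using $O(\log m)$ bits for each. We call this the *local protocol*.

### 3.2 Analysis of the scheme

Let $x^*$ satisfy (1), and define

$$\Psi(x)=\sum_p\frac1{w_p}\Big(x_p^*\ln\frac{x_p^*}{x_p}-x_p^*+x_p\Big).$$

Every term of this sum is nonnegative.

**Lemma 3** *Each announcement decreases $\Psi$ by at least $\min\{\epsilon,\epsilon^2\}/8$.*

*Proof:* Let $i\in I$ be the violated row, and write $a_p=a_p(I)$. Let $\zeta=\sum_kd_k\min_{p\in\Pi_k}a_{ip}\ge0$. Then

$$\sum_pa_px_p^*\le\gamma-\zeta\qquad\text{and}\qquad\sum_pa_px_p>\alpha-\zeta .$$

We perform the update in two steps. First multiply each $x_p$ by $e^{-\eta w_pa_p}$. Since $1-e^{-\eta y}\ge(1-e^{-\eta})y$ for $y\in[0,1]$, the change in $\Psi$ is

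$$\eta\sum_pa_px_p^*-\sum_p\frac{x_p}{w_p}\big(1-e^{-\eta w_pa_p}\big)\le\eta(\gamma-\zeta)-(1-e^{-\eta})(\alpha-\zeta).$$

Because $\eta\ge1-e^{-\eta}$, this is at most $\eta\gamma-(\alpha-\gamma)$.

Next raise each $\nu_k$ until its block sums to $d_k$ again. During this step $\partial\Psi/\partial\nu_k=\sum_{p\in\Pi_k}x_p-d_k\le0$.

The total decrease is thus at least $\alpha-\gamma-\gamma\ln(\alpha/\gamma)$. If $\alpha<4$, this equals $\epsilon-\ln(1+\epsilon)\ge\epsilon^2/(2\alpha)\ge\epsilon^2/8$. Otherwise $\alpha/\gamma\ge2$, and the decrease is at least $\alpha(1-\ln2)/2\ge\epsilon/8$. ■

**Theorem 4** *Suppose the demands are feasible and each commodity has at most $r$ paths. With unit scales, the protocol reaches congestion at most $1+\epsilon$ after at most*

$$T=\frac{16\,m\rho\ln r}{\min\{\epsilon,\epsilon^2\}}$$

*announcements. If $r\le3$, another choice of scales gives $T=O(m^2\log(2\rho)/\min\{\epsilon,\epsilon^2\})$.*

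*Proof:* Unit scales are valid because $u\ge1$. Every unit of demand loads some link in state $q_0$, so $\sum_kd_k\le m\rho$. The vector $x^0$ is uniform on each block, so $\Psi(x^0)\le\sum_kd_k\ln|\Pi_k|\le2m\rho\ln r$. Now apply Lemma 3.

For the second claim, consider any scales in $[1,\rho]$ and put $W=\sum_px_p^*/w_p$. As $|\Pi_k|\le6$, we have $x_p^*/x_p^0\le6\rho$ and $\sum_px^0_p/w_p\le6W$. Hence

$$\Psi(x^0)\le W(\ln(6\rho)+6). \tag{3}$$

For $p=(P,P')$, take $w_p$ to be the least capacity on $P\cup P'$. Some row has $a_{ip}=1/w_p$. Summing all the rows at $x^*$ therefore gives $W\le m^2$. ■

*Proof of the upper bounds in Theorem 2:* The broadcaster simulates the protocol and sends only the final counts $n_I$. By (2), these suffice for each source to compute its routing. With $J$ groups the message has $\lceil\log\binom{J+\lfloor T\rfloor}{J}\rceil=O(1+L(J,T))$ bits.

For $\epsilon\le1$ we have $J\le m^2$ and $T=O(m\rho/\epsilon^2)$. For $1\le\epsilon\le m$ we have $J\le8m^2/\epsilon$ and $T=O(m\rho/\epsilon)$. In both cases the volume is $O(m\Phi(m,\rho,\epsilon))$.

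The second claim of Theorem 4 lets us replace $\rho$ by $m\log(2\rho)$ in this bound, which proves the upper bound in (ii). ■

The local protocol uses $O(T\log m)$ bits. For $r\le3$ this is also $O(m\Phi(m,\rho,\epsilon))$, provided $\max\{\rho,\rho/\epsilon^2\}\le m^{1-\delta}$ for a fixed $\delta>0$.

## 4 The Lower Bound for Small Overloads

Both lower bounds use the following network. Its parameters are $n=\lfloor m/20\rfloor$ and positive integers $h,N$ with $hN\le m/8$.

- A hub is joined to a sink by $n$ parallel links, called *trunks*.
- The hub is also joined to the sink by a *chain* of $hN$ bundles in series. The chain is divided into $h$ *segments* of $N$ bundles each.
- Each bundle consists of four parallel links: two *thin* links labelled $+$ and $-$, and two *thick* links labelled $+$ and $-$.
- There are $2n+1$ sources. Each is joined to the hub by three *access* links, labelled $0$, $+$ and $-$.

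Thin links have capacity 1, and all other links have capacity $\rho$. There are $7n+3+4hN\le m$ links. The network is planar, and subdividing every link makes it simple without affecting the arguments.

A source's *trunk path $j$* is its access link 0 followed by trunk $j$. A *gadget* is a pair $v=(j,l)$ of a trunk and a segment, and there are $H=nh$ gadgets. The trunk paths will carry primary flow, and gadget $(j,l)$ will concern the loads in segment $l$ when trunk $j$ fails. Since trunks fail one at a time, $n$ unrelated problems can be placed on the same thin links.

No path will pass through a source other than its own. A source therefore learns nothing by inspecting its incident links. Both constructions have polynomially many commodities.

In this section one source must fill exactly the room left by another. The factor $\epsilon^{-2}$ comes from the fluctuations of sums of random signs, as it does in the iteration bound of Klein and Young [10].

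Let $\Xi\subseteq\{\pm1\}^N$ be a multiset of size $O(N^2)$ such that a uniformly chosen member has unbiased, 4-wise independent coordinates [1].

**Lemma 5** *If $\beta\in\mathbf R^N$ and $\|\beta\|_2^2\le1/3$, then $\beta=\mathbf E_{\xi\in\Xi}[\theta(\xi)\xi]$ for some $\theta:\Xi\to[-1,1]$.*

*Proof:* The vectors of this form make up a compact convex set. Its support function at $y$ is $\mathbf E|Y|$, where $Y=\langle\xi,y\rangle$. We use the fourth moment method [4]. Since $\mathbf EY^2=\|y\|_2^2$ and $\mathbf EY^4\le3\|y\|_2^4$, Hölder's inequality gives, for $y\neq\mathbf 0$,

$$\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{3/2}}{(\mathbf EY^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}.$$

So the set contains the ball of radius $1/\sqrt3$. ■

**Theorem 6** *For sufficiently large $m$, $1\le\rho\le m$ and $0<\epsilon\le1/16$, we have $b(m,\rho,\epsilon)=\Omega(L(m,\rho/\epsilon^2))$.*

*Proof:* Take $h=\min\{\lfloor\rho\rfloor,\lfloor m/8\rfloor\}$, $N=\lfloor m/(8h)\rfloor$ and $s=\lfloor1/(243\epsilon^2)\rfloor\ge1$. Then $h\ge\rho/16$ and $hN\ge m/16$. Let

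$$\mathcal B=\{9\epsilon\sigma:\ \sigma\in\mathbf Z^N,\ \|\sigma\|_2^2\le s\}.$$

Lemma 5 applies to every member of $\mathcal B$. If $s\le N$, counting vectors $\sigma$ with $s$ entries $\pm1$ gives $|\mathcal B|\ge(2N/s)^s$. If $s>N$, then $|\mathcal B|\ge(2\lfloor\sqrt{s/N}\rfloor+1)^N\ge(2s/N)^{N/2}$. In either case $\log|\mathcal B|\ge L(N,s)/2$.

*The commodities.* Name the sources $S_0,S_1,\dots,S_n,S_1',\dots,S_n'$. Source $S_0$ has one commodity, of demand 1. One of its two paths uses access link $+$ and all the thin links labelled $+$. The other uses the corresponding links labelled $-$.

Fix a gadget $(j,l)$. For $\xi\in\{\pm1\}^N$, let $P(\xi)$ be the following path from the source in question. It starts with access link $\xi_1$. In bundle $i$ of segment $l$ it uses thin link $\xi_i$. In the other segments it uses the thick links labelled $\xi_1$. The paths $P(\xi)$, $P(-\xi)$ and trunk path $j$ are pairwise disjoint.

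An *input* assigns a vector $\beta\in\mathcal B$ to each gadget. Let $\theta$ be a function given by Lemma 5 for the vector of gadget $(j,l)$. For each $\xi\in\Xi$ this gadget has three commodities:

| Source | Paths | Demand, multiplied by $4\lvert\Xi\rvert$ |
|---|---|---|
| $S_j$ | trunk path $j$, $P(\xi)$, $P(-\xi)$ | $2$ |
| $S'_j$ | trunk path $j$, $P(\xi)$ | $1-\theta(\xi)$ |
| $S'_j$ | trunk path $j$, $P(-\xi)$ | $1+\theta(\xi)$ |

Each gadget has total demand 1. Only the demands of the sources $S'_j$ depend on the input.

*Every input is feasible.* Source $S_0$ sends half its primary flow on each path. All other commodities use their trunk path as primary. Source $S_j$ backs up the fraction $(1\pm\theta(\xi))/2$ on $P(\pm\xi)$.

When trunk $j$ fails, $S_j$ and $S_j'$ together send equal amounts along $P(\xi)$ and $P(-\xi)$. Each thin link then carries $1/2$ from them and $1/2$ from $S_0$. The failure of an access link 0 reroutes only part of this traffic. Any other failure moves only the flow of $S_0$, which is then alone on the chain. So thin links always carry at most 1. Every other link always carries at most $h\le\rho$.

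*Different inputs need different messages.* Fix the random bits so that the protocol succeeds on at least half of the inputs. Suppose two of these inputs produce the same string $Z$. Then $S_0,\dots,S_n$ route identically on both.

Let $\beta$ and $\beta'$ be the two vectors assigned to gadget $(j,l)$. Let $y^+$ and $y^-$ be the loads that $S_0,\dots,S_n$ put on the thin links of bundle $i$ in segment $l$ when trunk $j$ fails. The demand constraints give $y^++y^-\ge3/2$.

In the same state, $S'_j$ must put at least $(1-\beta_i)/4$ on the thin link $+$ under the first input. It must put at least $(1+\beta_i')/4$ on the thin link $-$ under the second. Adding the two capacity bounds gives

$$\frac32+\frac{1-\beta_i}4+\frac{1+\beta'_i}4\le2+2\epsilon .$$

Thus $\beta'_i-\beta_i\le8\epsilon$, and by symmetry $|\beta_i'-\beta_i|\le8\epsilon$. Both numbers are multiples of $9\epsilon$, so they are equal. This holds for every gadget and bundle, so the inputs coincide.

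There are fewer than $2^{V+1}$ strings of length at most $V$. The volume is therefore at least

$$H\log|\mathcal B|-2\ \ge\ \tfrac n2\,L(hN,hs)-2\ =\ \Omega\big(m\,L(m,\rho/\epsilon^2)\big).\qquad■$$

## 5 The Lower Bound for Large Overloads

A large overload requires many sources to make the same mistake. We hide a *center* among the thin links of each gadget. Every source has two back-up paths, exactly one of which passes through the center, and it cannot tell which. The idea resembles the lower bound for directed oblivious routing in [2].

The difficulty is that a source takes part in all the gadgets. It may combine what it sees in one gadget with the broadcast to decode another, so bounds for single gadgets cannot simply be added. We first bound correlations with parities and then pass to a direct product bound, a standard route [15].

Assume that $m$ is large, that $\rho\le m$, and that

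$$\alpha\le c_0\min\{\rho,\ m/\log m\} \tag{4}$$

for a sufficiently small constant $c_0>0$. Put $\tau=80\alpha$, $\rho'=\min\{\rho,2^{-47}m\}$ and $h=\lfloor\rho'/\tau\rfloor$. Let $N$ be a prime between $m/(16h)$ and $m/(8h)$, and let $M=\lfloor N/(6\tau)\rfloor$. Then $h\ge1$ and $M\ge\lfloor m/(96\rho')\rfloor$, and we have

$$n/\tau\ge3\log m,\qquad M\ge2^{40},\qquad H\log M=\Omega\big(m\,L(m,\rho)/\alpha\big). \tag{5}$$

Index the bundles of a segment by the field $\mathbf F_N$. For $\omega=(a,a')\in\mathbf F_N^2$ define

$$X_\omega(y)=\begin{cases}+1&\text{if }ay+a'\in\{0,\dots,M-1\},\\-1&\text{if }ay+a'\in\{M,\dots,2M-1\},\\0&\text{otherwise.}\end{cases}$$

For uniform $\omega$ these values are pairwise independent. Each has mean zero and is nonzero with probability $\pi=2M/N$.

We use $n$ of the sources. For each source $i$, gadget $v=(j,l)$ and $\omega\in\mathbf F_N^2$ there is a commodity $(i,v,\omega)$. Its paths are trunk path $j$ and two chain paths $P^+$ and $P^-$. The path $P^\pm$ starts with access link $\pm$. It uses the thin link $+$ in each bundle $y$ of segment $l$ with $X_\omega(y)=\pm1$, and the thick link $\pm$ in every other bundle. These three paths are disjoint. The thin links labelled $-$ are not used in this section.

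The demands are drawn as follows.

1. Choose independent uniform centers $C_v\in\mathbf F_N$, one for each gadget.
2. Given $C=(C_v)$, choose independently for each $i$ and $v$ a uniform $\omega_{iv}$ subject to $X_{\omega_{iv}}(C_v)\ne0$.
3. Give each commodity $(i,v,\omega_{iv})$ demand $\tau/n$, and give all other commodities demand zero.

The chain path of commodity $(i,v,\omega_{iv})$ with sign $X_{\omega_{iv}}(C_v)$ uses the thin link at the center. The other chain path avoids it.

**Lemma 7** *The demands are feasible with probability at least $1-1/m$.*

*Proof:* Use the trunk paths as primaries, and back up each commodity on the chain path that avoids its center. Each trunk, and each access link 0 in use, carries $h\tau\le\rho$. Only the failure of such a link moves flow, and it moves $h\tau$. So only thin links can be overloaded.

Condition on $C$, and fix such a failure and a thin link. The link's load is $\tau/n$ times a sum of $n$ independent indicators. There is one for each source if a trunk fails, and one for each trunk if an access link fails. An indicator is zero if the link is the center of the relevant gadget. Otherwise its mean is $M/N\le1/(6\tau)$, by pairwise independence.

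By the Chernoff bound and (5), the load exceeds 1 with probability at most $(e/6)^{n/\tau}\le m^{-3}$. There are at most $m^2$ choices of a failure and a link. ■

The next two lemmas concern a single source, so we omit $i$. Let $F$ be any function that maps $(\omega_v)_v$ to a vector of signs $(F_v)_v$, and put $Y_v=F_vX_{\omega_v}(C_v)$. We say that $F$ makes a *mistake* at $v$ if $Y_v=1$, that is, if it selects the path through the center. For a set $A$ of gadgets let

$$\mu_A(C)=\mathbf E\Big[\prod_{v\in A}Y_v\ \Big|\ C\Big].$$

**Lemma 8** *For every $A$, we have $\mathbf E_C[\mu_A(C)^2]\le(2M)^{-|A|}$.*

*Proof:* Fix the centers outside $A$. Average $\prod_{v\in A}F_v$ over the $\omega_v$ with $v\notin A$, using their conditional distribution. The result is a function $G$ of $(\omega_v)_{v\in A}$ with $|G|\le1$. It does not depend on $C_A=(C_v)_{v\in A}$.

Under the *uniform* distribution on $(\omega_v)_{v\in A}$, the functions

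$$\chi_y=\pi^{-|A|/2}\prod_{v\in A}X_{\omega_v}(y_v),\qquad y\in\mathbf F_N^A,$$

are orthonormal. Given $C_v$, the density of $\omega_v$ with respect to the uniform distribution is $1/\pi$ where $X_{\omega_v}(C_v)\ne0$, and zero elsewhere. Hence

$$\mu_A(C)=\pi^{-|A|/2}\langle G,\chi_{C_A}\rangle .$$

Bessel's inequality gives $\sum_{C_A}\mu_A(C)^2\le\pi^{-|A|}$. Divide by $N^{|A|}$ and average over the remaining centers. ■

Call $F$ *accurate* on an outcome if it makes at most $H/20$ mistakes.

**Lemma 9** *For all but a fraction $2^HM^{-H/10}$ of the vectors $C$,*

$$\Pr[F\text{ is accurate}\mid C]\le2^{-H/10}.$$

*Proof:* By Lemma 8 and Markov's inequality, all but this fraction of the vectors $C$ satisfy $\sum_{|A|>H/10}\mu_A(C)^2\le1$. Fix such a $C$.

By the entropy bound for binomial sums, at most $2^{0.47H}$ sets have $|A|\le H/10$. Each has $|\mu_A(C)|\le1$. Parseval's identity for the distribution of $Y=(Y_v)_v$ now gives

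$$\sum_{y\in\{\pm1\}^H}\Pr[Y=y\mid C]^2=2^{-H}\sum_A\mu_A(C)^2\le2^{1-0.53H}.$$

At most $2^{0.29H}$ sign vectors have $H/20$ or fewer entries equal to 1. By the Cauchy–Schwarz inequality, their total probability is at most $2^{1/2-0.12H}$. This is at most $2^{-H/10}$, since $H\ge n\ge 25$. ■

**Theorem 10** *For sufficiently large $m$, if $\rho\le m$ and (4) holds, then $b(m,\rho,\epsilon)=\Omega(L(m,\rho)/\alpha)$.*

*Proof:* Consider an $\epsilon$-correct protocol of volume $V$. By Lemma 7, we can fix its random bits so that it succeeds on our random demands with probability at least $1/4$.

Fix a string $z$, and give it to the sources regardless of the demands. For $v=(j,l)$, let $F_{iv}$ be the sign of the chain path on which commodity $(i,v,\omega_{iv})$ sends more flow when trunk $j$ fails, with ties going to $+$. The vector $F_i=(F_{iv})_v$ is a function of $(\omega_{iv})_v$ alone.

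Suppose the result is a routing of congestion at most $\alpha$. Each mistake at $v$ puts at least $\tau/(2n)$ on the center of $v$ when trunk $j$ fails. So each gadget has at most $2\alpha n/\tau=n/40$ mistakes. There are at most $nH/40$ mistakes in all, and therefore at least $n/2$ of the functions $F_i$ are accurate.

Given $C$, the sources have independent demands. Applying Lemma 9 to each source, we obtain

$$\Pr[z\text{ succeeds}]\le n\,2^HM^{-H/10}+2^n\,2^{-nH/20}.$$

The first term is at most $M^{-H/20}$, because $n\le2^H$ and $M\ge2^{40}$. The second is at most $2^{-nH/40}\le M^{-H/20}$, because $H\ge40$ and $n\ge2\log M$.

The protocol can succeed only if some string of length at most $V$ succeeds. Thus $2^{V+1}\cdot2M^{-H/20}\ge1/4$, which gives $V\ge(H/20)\log M-4$. The theorem follows from (5). ■

*Proof of the lower bounds in Theorem 2:* Take $c=c_0/17$, and first let $\rho\le m$. Theorem 6 covers $\epsilon\le1/16$. For larger $\epsilon$ in the stated range we have $\alpha\le17\epsilon$, so (4) holds. Also $L(m,\rho)/\alpha=\Omega(\Phi(m,\rho,\epsilon))$ there, so Theorem 10 gives the bound. For $\rho>m$, use the networks with capacities in $[1,m]$. ■

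**Remark.** The two proofs use only the fact that, when a trunk fails, each commodity carries its demand on its surviving listed paths. They remain valid if a source may choose an unrelated flow on its lists in every state. Costs play no role, so they also apply to the minimum expected cost problem, whatever cost guarantee is sought.

## 6 Extensions

### 6.1 The budget constraint

Let $c_p$ be the expected cost of one unit on the pair $p$, and let $EC(x)=\sum_pc_px_p$. As in [9], we handle cost through a budget $B>0$, which is public. Put $c_{\max}=\max_pc_p$ and $\Gamma=2+m\rho c_{\max}/(\epsilon B)$.

**Theorem 11** *Suppose each commodity has at most three paths, and some routing of congestion at most 1 has expected cost at most $B$. Then congestion at most $1+\epsilon$ and expected cost at most $(1+\epsilon)B$ can be reached within the first bound $T$ of Theorem 4. This takes $O((T+1)\log\Gamma)$ additional bits from a node that observes the total cost, or $O(\log((T+1)\Gamma))$ from a broadcaster that knows all demands.*

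*Proof:* We may assume $c_{\max}>0$. Use unit scales, and choose $x^*$ with $EC(x^*)\le B$ by Lemma 1. Insert a factor $e^{-\phi c_p}$ in (2), starting with $\phi=0$. With the blocks kept normalized, differentiation gives

$$\frac{d\Psi}{d\phi}=EC(x^*)-EC(x),\qquad -m\rho c_{\max}^2\le\frac{d\,EC(x)}{d\phi}\le0.$$

The second statement holds because the derivative is minus the demand-weighted sum of the variances of $c_p$ within the blocks.

Initially, and after each announcement, raise $\phi$ by the least multiple of $\epsilon B/(m\rho c_{\max}^2)$ that makes $EC(x)\le(1+\epsilon)B$. Above this threshold $\Psi$ falls at rate at least $\epsilon B$. Since $\Psi=O(m\rho)$, the multiple exists and is $O(\Gamma^2)$.

One step lowers the cost by at most $\epsilon B$, so the cost stays at least $B$ during any increase. Thus $\Psi$ never rises, and the bound on announcements is unchanged. Each multiple can be found by binary search with one-bit answers. A fully informed broadcaster sends only the final value of $\phi$. ■

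### 6.2 Two paths, and dedicated capacity

Under dedicated protection [9, Section 6], each commodity reserves amounts on its paths so that its demand survives the loss of any one path. The load of a link is the sum of the reservations on it.

**Theorem 12** *Let $\epsilon\le1$, and suppose the demands are feasible in the respective model. Congestion at most $1+\epsilon$ can be reached with*

*(i) $O(\epsilon^{-2}\log m\log(2\rho))$ bits per link by the local protocol, for restorable flows with two paths per commodity;*

*(ii) $O(\log(2\rho/\epsilon))$ bits per link by a fully informed broadcaster, for dedicated protection with at most three paths per commodity.*

*Proof:* (i) The pairs $p=(P,P')$ and $(P',P)$ behave identically when either path fails. Hence $\bar a_{(e,q),p}>0$ only if $e\in P$, and we may take $w_p$ to be the least capacity on $P$ alone. Summing the rows $(e,q_0)$ gives $W\le m$. Now use (3) and Lemma 3.

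(ii) Take the options of a commodity to be the vertices of its polyhedron of reservations for unit demand. There are $O(1)$ of them, their coordinates are at most 1, and every reservation dominates a convex combination of them. System (1) now has at most $m$ rows. Unit scales give $T=O(m\rho/\epsilon^2)$ as in Theorem 4, and the counts take $O(L(m,T))$ bits. ■

Part (ii) is essentially the price mechanism of [8], and is included for comparison.

### 6.3 Online arrivals

In schemes such as [11], the advertised state is refreshed as requests arrive. The natural measure is then the size of one snapshot. Suppose commodities arrive one at a time and must be routed immediately. The routing rule, which may be randomized, sees the commodity, its demand and the current snapshot, but no earlier requests or snapshots. Before each arrival the snapshot may be recomputed arbitrarily from the whole history.

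**Theorem 13** *Under the hypotheses of Theorem 10, consider the network and lists of Section 5. Suppose such a rule achieves congestion at most $\alpha$ with probability at least $1/2$ on every feasible sequence. Then its snapshots need $\Omega(m\,L(m,\rho)/\alpha)$ bits in the worst case.*

*Proof:* Draw the demands of Section 5. The sources take turns, and each presents its $H$ commodities of positive demand in uniformly random order. Fix the rule's random bits so that it succeeds with probability at least $1/4$. Suppose snapshots have at most $V\le(H/10)\log M$ bits.

For a given step, snapshot and gadget $v$, the rule defines a sign $F(\omega_v)$ as before. Call $v$ *exposed* if $|\mathbf E[F(\omega_v)X_{\omega_v}(C_v)\mid C_v]|>1/2$. By Lemma 8 for a single gadget, this has probability at most $2/M$, independently for different gadgets.

The probability that at least $H/4$ gadgets are exposed is at most $2^H(2/M)^{H/4}\le M^{-H/5}$. Take a union bound over the $nH$ steps and the fewer than $2^{V+1}$ snapshots. With probability $1-o(1)$, the vector $C$ is such that fewer than $H/4$ gadgets are exposed for every step and snapshot. Fix such a $C$.

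In at least $nH/2$ steps, the current source has at least $H/2$ gadgets left. In each such step, given the past, the next gadget is unexposed with probability at least $1/2$. If it is unexposed, a mistake occurs with probability at least $1/4$.

The number of mistakes therefore dominates a binomial variable of mean at least $nH/16$, and exceeds $nH/40$ with probability $1-o(1)$. As in Theorem 10, the congestion then exceeds $\alpha$. This contradicts the success probability, so $V>(H/10)\log M$, and (5) completes the proof. ■

## 7 Conclusions

For single-link failures and at most three precomputed paths per commodity, we have determined the broadcast information needed for restorable flows, up to a constant factor, in the range of Theorem 2(i). When capacities are comparable and the accuracy is fixed, logarithmically many bits per link suffice. When capacities may differ by a factor $m$, even a constant overload requires $\Omega(m)$ bits per link.

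Several questions remain. For $\rho>m$ our bounds differ by a factor $O(\log\log\rho)$. For lists of $r>3$ paths and $\rho\le m$, they differ by $O(\log r)$. The local protocol makes its announcements sequentially, and we have not tried to minimize its rounds or its reservation traffic. Finally, our hard instances have long prescribed paths and many commodities with the same endpoints. We do not know how much information is needed when a source may use every path of an undirected network.
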